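# Warm-up breaks the quadratic Péclet law in VPINN training for coupled systems with one transported component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent kernel theory predicts that gradient descent needs of order Pe² iterations to train a variational physics-informed neural network (VPINN) on a coupled convection-diffusion-reaction system. We prove that the evolution of the kernel can defeat this law. We treat steady linear systems with one transported component, fixed test functions and a non-degenerate source independent of the Péclet number Pe. The transported component has its own subnetwork, without output bias, which satisfies a rank condition. The condition holds with high probability for two hidden layers, the first sufficiently wide, and an activation such as $t+\tanh t$. The loss is unweighted. The optimizer is gradient descent with one scalar step, a geometric warm-up and a polynomially small random perturbation.

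At large Pe, the convective residual becomes small and the remaining parameters follow the gradient flow of the decoupled diffusive problem. If this flow converges with a Jacobian of full rank, a prescribed tolerance is reached in Pe·polylog(Pe) iterations, and the condition number of the Gram matrix falls from order Pe² to Pe·polylog(Pe). Up to logarithms, no approximate solution in the parameter region considered is better conditioned. A rescaling of the subnetwork that leaves the initial Gram matrix unchanged lowers both quantities to polylog(Pe). The proof rests on a stabilization theorem at the edge of stability that allows several unstable directions and a singular set of minimizers.

*Keywords:* physics-informed neural networks; dominant convection; evolution of the tangent kernel; edge of stability; warm-up

## 1. Introduction

A VPINN is trained by minimizing the weak residuals of a differential equation against a family of test functions [2]. Kouma and Bomisso [1] analyzed this training for systems in which only some components are transported. With the tangent kernel frozen, the largest eigenvalue of the Gram matrix grows like $\mathrm{Pe}^2$, while the smallest tends to a limit described by their double screening theorem. A step shared by all equations must then be of order $\mathrm{Pe}^{-2}$, and the diffusive components need of order $\mathrm{Pe}^2$ iterations. They leave open what happens when the kernel evolves.

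Two bodies of work bear on this question. The first explains the failures of physics-informed training through the spectrum of a fixed or nearly fixed kernel [3, 4, 5, 7]. Its remedies are supplied by the user: loss weights, group-wise steps or preconditioners [1, 4, 5, 6]. For convex objectives with separated scales, one can also alternate large and small steps [8].

The second concerns large steps. Gradient descent can lower the curvature of the loss instead of diverging [9, 10], and experiments identify this effect as a main benefit of warm-up [11, 12]. Its cubic mechanism is analyzed in [13, 14]. Convergence has been proved for matrix factorization [15] and, with a fixed step, near smooth manifolds of minimizers [16, 17, 18]. These last results are the closest to ours, but they do not answer the question of [1]. Changing the Péclet exponent requires lowering the curvature by an unbounded factor, in a controlled time, while the iterates approach a singular point of the limiting set of minimizers.

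We ask three questions.

- **(Q1)** Why can the step be raised far above $\mathrm{Pe}^{-2}$ without divergence?
- **(Q2)** What does training then cost, and what does it compute?
- **(Q3)** Could the kernel become better conditioned still, and for which networks does the gain occur?

Under the assumptions of Section 2, we obtain these answers.

- **(A1)** Near a minimizer at the edge of stability, gradient descent dissipates an explicit energy up to quartic terms (Lemma 3.1). For the convective subnetwork, the perturbed iterates keep returning to stable minimizers while the step grows, with no lower bound on the Jacobian of the residual (Theorem 3.3).
- **(A2)** The step can be raised to $\omega/\mathrm{Pe}$, up to logarithms. Here $\omega$ is the scale of lazy training [21]. It equals one for a standard network, does not affect the initial Gram matrix, and may be as large as $\mathrm{Pe}/\mathrm{polylog}(\mathrm{Pe})$. The diffusive parameters follow a nonlinear gradient flow from which the cross couplings have disappeared (Theorem 4.1). When that flow converges, the cost is $(\mathrm{Pe}/\omega)\,\mathrm{polylog}(\mathrm{Pe})$ (Corollary 4.2).
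- **(A3)** Every approximate solution in the region considered has a condition number at least of order $\mathrm{Pe}/\omega$ (Proposition 5.1). The assumptions hold for fully trained networks with two hidden layers whose widths do not depend on Pe (Proposition 5.2).

The results are asymptotic, and the logarithmic exponents are large and not optimized. They do not cover the experiments of [1], which use one hidden tanh layer and a source growing with Pe. Weighting remains the simpler practical remedy. Our aim is to decide whether the quadratic law is intrinsic to gradient descent on the unweighted loss.

Several ideas are borrowed. The description of oscillating iterates by their midpoint appears in [19]. Our energy is a discrete relative of the energies of the self-stabilization models in [13, 14]. Lemma 4.3 uses the coupling argument of [20], and Step 3 of Section 4.3 uses the balance identity of [22].

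## 2. Framework

### 2.1. Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. The condition number is $\kappa=\lambda_{\max}/\lambda_{\min}$. The subscripts $C$ and $D$ refer to the transported component and to the other components.

The *data* are the system (apart from the convection strength $b$), the test functions, the lifting, the diffusive network with its initialization, and a time $T>0$. Constants $c,C>0$ depend only on the data and on the number $\Lambda$ of Assumption 2.1. The Péclet number is a fixed multiple of $b$, and we let $b\to\infty$.

### 2.2. The coupled system

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $n\ge2$. We consider
$$
-\varepsilon_i\Delta u_i+b\,\mathbf 1_{i=1}\,\beta\cdot\nabla u_i+(Hu)_i=f_i\quad\text{in }\Omega,\qquad u_i=0\quad\text{on }\partial\Omega,\qquad 1\le i\le n .
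$$
Here $\varepsilon_i>0$, $\beta$ is a constant unit vector, $H$ is symmetric positive semidefinite, and $f\in L^2(\Omega)^n$ does not depend on $b$. The fluid–wall–insulator operator of [1] is of this form.

### 2.3. Variational formulation and network

Fix linearly independent, compactly supported test functions $v_1,\dots,v_N\in H^2(\Omega)$. Fix a Lipschitz lifting $\chi$, positive in $\Omega$ and zero on $\partial\Omega$.

The components $u_D=(u_2,\dots,u_n)$ are given by any network whose parameter map $\zeta\mapsto u_D\in L^2(\Omega)^{n-1}$ is $C^2$. The transported component is
$$
u_1=\omega\,\chi\sum_{j=1}^M a_j\,\psi_j(\cdot\,;\vartheta),
$$
where $\psi=(\psi_j)$ is the last hidden layer. The trained vector is $\theta=(\theta_C,\zeta)$ with $\theta_C=\omega(a,\vartheta)$. It is initialized from $(a^0,\vartheta^0,\zeta^0)$. The ordinary network corresponds to $\omega=1$.

After integration by parts, the weak residuals are
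$$
r_C=b\omega\,\Phi(\vartheta)^{\mathsf T}a-F(\zeta),\qquad r_D=\varrho(\zeta)+\omega\,\Psi(\vartheta)^{\mathsf T}a. \tag{2.1}
$$
Here $\varrho$ is the residual of the diffusive equations with $u_1=0$, and
$$
\Phi_{jk}=\big\langle\chi\psi_j,\,-\beta\cdot\nabla v_k+b^{-1}(H_{11}v_k-\varepsilon_1\Delta v_k)\big\rangle,
$$
$$
\Psi_{j,(k,i)}=H_{i1}\langle\chi\psi_j,v_k\rangle,\qquad F_k=\Big\langle f_1-\sum_{i\ge2}H_{1i}u_i,\,v_k\Big\rangle .
$$
The loss is $\mathcal J=\frac12|r_C|^2+\frac12|r_D|^2$. The Gram matrix is $G=JJ^{\mathsf T}$, with $J=\partial r/\partial\theta$. At given $(a,\vartheta,\zeta)$, it does not depend on $\omega$.

**Assumption 2.1 (Convective subnetwork).** The map $\vartheta\mapsto\psi\in L^2(\Omega)^M$ is $C^4$, $\dim\theta\le b^3$, and $|a^0|,\ \|\psi(\vartheta^0)\|_{L^2}\le\Lambda$. On the ball $|\vartheta-\vartheta^0|\le\mathcal R$,
$$
\|D^k\psi\|\le\Lambda\quad(1\le k\le4),\qquad D\Phi\,D\Phi^{\mathsf T}\succeq\Lambda^{-2}I_{MN}.
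$$

The *reduced flow* is
$$
\dot{\bar\zeta}=-D\varrho(\bar\zeta)^{\mathsf T}\varrho(\bar\zeta),\qquad\bar\zeta(0)=\zeta^0. \tag{2.2}
$$
It exists globally because $\int|\dot{\bar\zeta}|^2\le\frac12|\varrho(\zeta^0)|^2$. It involves neither $b$, nor $f_1$, nor the cross couplings $H_{1i}$, $i\ge2$.

**Assumption 2.2 (Non-degenerate source).** $F(\bar\zeta(s))\neq0$ for $0\le s\le T$.

This excludes the vectors $(\langle f_1,v_k\rangle)_k$ lying on one $C^1$ curve, which is a null set when $N\ge2$. We fix a compact neighborhood $\mathcal N$ of $\bar\zeta([0,T])$ on which $F\ne0$.

### 2.4. Gradient descent with warm-up

The iteration is
$$
\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal J(\theta_t)+\xi_t ,
$$
where the $\xi_t$ are independent centered Gaussian vectors of covariance $b^{-2K}I$. The exponent $K\ge5$ is fixed and arbitrary. The warm-up rate $\gamma>0$ and the scale $\omega$ satisfy
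$$
\gamma\le(\log b)^{-400},\qquad 1\le\omega\le\gamma^{100}\,b. \tag{2.3}
$$
Set $\mu=\gamma^2$ and $\eta=\mu\omega/b$. Then $b^{-1}\le\omega/b\le\mu^{50}$ and $\eta\le\mu^{51}$.

The schedule uses two constants, $h_0\le1$ and $\Theta\ge1$. Let $t_w$ be the first $t$ with $h_0b^{-2}(1+\gamma)^t\ge\Theta\eta$, and put
$$
\eta_t=h_0b^{-2}(1+\gamma)^t\quad(t<t_w),\qquad \eta_t=\eta\quad(t\ge t_w).
$$
The step thus grows geometrically, drops once by a constant factor, and then stays fixed. For large $b$, we have $\gamma^{-1}\le t_w\le\gamma^{-2}$.

### 2.5. Normalized reduction

Choose a reference step $\hat\eta\in[\eta_0,\Theta\eta]$ and a vector $y\in\mathbb R^N$ with $|y|\le1$. Put
$$
h=\hat\eta b^2,\quad \hat\mu=\frac{\hat\eta b}{\omega},\quad \nu_t=\frac{\eta_t}{\hat\eta},\quad x=(\alpha,w)=\sqrt h\,(a,\vartheta),\quad \varphi(w)=\sqrt h\,\Phi(w/\sqrt h),
$$
$$
R(x)=\varphi(w)^{\mathsf T}\alpha-y,\qquad L=\tfrac12|R|^2,\qquad S(x)=\|DR(x)\|^2 .
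$$
Since $h\ge h_0$, the following bounds are uniform in the reference step:
$$
\|D^k\varphi\|\le Ch^{(1-k)/2}\quad(1\le k\le 4),\qquad D\varphi\,D\varphi^{\mathsf T}\succeq\Lambda^{-2}I. \tag{2.4}
$$
Moreover,
$$
DR\,DR^{\mathsf T}=\varphi^{\mathsf T}\varphi+\Gamma(\alpha,w),\qquad v^{\mathsf T}\Gamma v=\big|D\varphi^{\mathsf T}[\alpha v^{\mathsf T}]\big|^2\ge\Lambda^{-2}|\alpha|^2|v|^2 . \tag{2.5}
$$
Thus $S$ is comparable to $|\alpha|^2+|\varphi|^2$, and
$$
|\nabla L|^2\ge|\varphi R|^2+\Lambda^{-2}|\alpha|^2|R|^2\ge 2\Lambda^{-1}|R|\,|\alpha\cdot\varphi R|. \tag{2.6}
$$
Define $e_t$ by
$$
x_{t+1}=x_t-\nu_t\nabla L(x_t)+e_t. \tag{2.7}
$$

**Lemma 2.3 (Reduction).** *Fix $\mathcal R$ and let $b$ be large. At a point where $S(x)\le4$, $|\vartheta-\vartheta^0|\le\mathcal R$ and $\operatorname{dist}(\zeta,\mathcal N)\le1$,*
$$
\big\|\hat\eta\nabla^2\mathcal J-\operatorname{diag}(\nabla^2L,0)\big\|\le C|\hat\mu F(\zeta)-y|+C\sqrt{\omega/b}. \tag{2.8}
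$$
*If $\theta_t$ is such a point, $\nu_t\le2$ and $|\xi_t|\le b^{-3}$, then, with $\ell=1+|\vartheta_t-\vartheta^0|$,*
$$
|e_t|\le C|\hat\mu F(\zeta_t)-y|+C\ell\mu\sqrt\eta,\qquad|\zeta_{t+1}-\zeta_t|\le C\omega/b. \tag{2.9}
$$
*The constants do not depend on $\mathcal R$.*

*Proof.* The definitions give
$$
x=\hat\mu\hat\eta^{-1/2}\theta_C,\qquad \hat\mu r_C=\varphi^{\mathsf T}\alpha-\hat\mu F,\qquad\partial_{\theta_C}r_C=\hat\eta^{-1/2}DR .
$$
Hence
$$
e_t=\nu_tDR^{\mathsf T}(\hat\mu F-y)-\nu_t\hat\mu\sqrt{\hat\eta}\,(\partial_{\theta_C}r_D)^{\mathsf T}r_D+O(b^{-2}).
$$
Since $\alpha$ and $\varphi$ are bounded and $\|\Psi\|\le C\ell$, formula (2.1) yields
$$
|r_C|\le C/\hat\mu,\quad |r_D-\varrho|+\|u_1\|_{L^2}\le C\ell\sqrt{\hat\eta}/\hat\mu,\quad\|Dr_D\|\le C\ell,\quad\|D^2r_D\|\le C. \tag{2.10}
$$
Using $\hat\eta/\hat\mu=\omega/b$ and $\ell\sqrt\eta\le\mu$, we obtain (2.9).

The $\theta_C\theta_C$ block of $\hat\eta\nabla^2(\frac12|r_C|^2)$ is $\nabla^2L+O(|\hat\mu F-y|)$. Its mixed block is $O(\sqrt{\hat\eta})$, and its $\zeta\zeta$ block is $O(\omega/b)$. By (2.10), the term $\frac12|r_D|^2$ contributes $O(\omega/b)$. This proves (2.8). ∎

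## 3. The mechanism: self-stabilization

This section concerns (Q1) and uses only the normalized recursion (2.7).

### 3.1. An energy at the edge of stability

**Lemma 3.1 (Energy inequality).** *Let $U$ be $C^4$ near $x^*$, with $U(x^*)=0$, $\nabla U(x^*)=0$ and $B=2I-\nabla^2U(x^*)\succeq0$. For $x$ at a small distance $s$ from $x^*$, set*
$$
g=\nabla U(x),\quad m=x-\tfrac12g,\quad z=\tfrac12\big(g+\nabla U(x-g)\big),\quad q^2=g^{\mathsf T}Bg,
$$
$$
\mathcal E(x)=|m-x^*|^2+\tfrac18|g|^2+2U(m).
$$
*The step $x\mapsto x-g$ sends $(m,g)$ to $(m-z,\,2z-g)$, and*
$$
z=\tfrac12Bg+O(s|g|),\qquad 2U(m-z)-2U(m)=-z^{\mathsf T}Bz+O(s|g||z|), \tag{3.1}
$$
$$
\mathcal E(x-g)-\mathcal E(x)\le-2\nabla U(m)\cdot(m-x^*)-\tfrac1{10}q^2+Cs^2|g|^2 . \tag{3.2}
$$
*The constants depend only on bounds for the derivatives of $U$ of orders two to four.*

*Proof.* Write $p=m-x^*$. Then $|p|+|g|=O(s)$ and $|z|=O(|g|)$. Expanding $\nabla U(m\pm g/2)$ and taking the sum and the difference gives
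$$
z=\nabla U(m)+\tfrac18D^3U(m)[g,g]+O(|g|^3),\qquad z=\tfrac12\big(2I-\nabla^2U(m)\big)g+O(|g|^3).
$$
These identities and Taylor's formula imply (3.1). They also give
$$
|p-z|^2-|p|^2=-2\nabla U(m)\cdot p+|z|^2-\tfrac14g^{\mathsf T}\big(\nabla^2U(m)-\nabla^2U(x^*)\big)g+O(s^2|g|^2),
$$
$$
\tfrac18\big(|2z-g|^2-|g|^2\big)=\tfrac12|z|^2-\tfrac14g^{\mathsf T}\big(2I-\nabla^2U(m)\big)g+O(|g|^4).
$$
The possibly unstable Hessian $\nabla^2U(m)$ cancels in the sum. Adding the change in $2U(m)$ and using (3.1), we find
$$
\mathcal E(x-g)-\mathcal E(x)=-2\nabla U(m)\cdot p-\tfrac14g^{\mathsf T}B\big(I-\tfrac32B+B^2\big)g+O(s|g|q+s^2|g|^2).
$$
Since $I-\frac32B+B^2\succeq\frac7{16}I$ and $\frac7{64}>\frac1{10}$, Young's inequality gives (3.2). ∎

### 3.2. Stable minimizers

In the rest of this section, (2.4) holds on the unit ball around a point $x_0$ with $S(x_0)\le3$, and $|y|$ is below a sufficiently small constant. For $s\ge0$, let
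$$
\mathcal Z_s=\{x:\ R(x)=0,\ S(x)\le2-s\}.
$$

**Lemma 3.2 (Distance to stability).** *Let $s>0$ be small, $|x-x_0|\le\frac12$ and $S(x)\le2+s$. Suppose that*
$$
|R(x)|\le s|\alpha|,\qquad\text{or that}\qquad y=0\ \text{ and }\ |R(x)|\le s^2. \tag{3.3}
$$
*Then $\operatorname{dist}(x,\mathcal Z_s)\le Cs$.*

*Proof.* Any small change $Z$ of $\varphi$ can be produced by moving $w$ by at most $\Lambda|Z|$. To see this, integrate $\dot w=D\varphi^{\mathsf T}(D\varphi D\varphi^{\mathsf T})^{-1}Z$ over a unit time.

Under the first alternative of (3.3), either $R=0$, or the choice $Z=-\alpha R^{\mathsf T}/|\alpha|^2$ gives a zero of $R$ within distance $\Lambda|R|/|\alpha|\le\Lambda s$. Under the second, either the first holds, or $|\alpha|<s$ and we set $\alpha=0$. After multiplying $s$ by a constant, we may therefore assume $R(x)=0$.

Choose $w'$ with $\varphi(w')=(1-2s)\varphi(w)$ and $|w'-w|\le Cs$. By (2.4) and (2.5),
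$$
\Gamma(\alpha,w')\preceq(1+Cs)\Gamma(\alpha,w).
$$
Note also that $(1-2s)^2(2+s)\le2-6s$. Let $a_1$ be a small constant.

If $|\alpha|\le a_1$, take $\alpha'=\alpha/(1-2s)$. Then $R(x')=0$ and $S(x')\le2-6s+Csa_1^2\le2-s$.

If $|\alpha|>a_1$, take $\alpha'=(1-C's)\alpha$, with $C'$ so large that $\Gamma(\alpha',w')\preceq(1-2s)^2\Gamma(\alpha,w)$. Then $S(x')\le2-6s$ and $|R(x')|\le Cs|y|$. The correction used above restores $R=0$ by a move of size $Cs|y|/a_1$. Since $|y|$ is small, it changes $S$ by at most $s$. ∎

### 3.3. The stabilization theorem

For $\delta>0$, put $W=\lceil\delta^{-1.05}\rceil$. A trajectory has property $(\mathrm P_\delta)$ if, at every time $t$ with $S(x_t)\le3$,
$$
\max_{t\le t'\le t+W+1}|x_{t'}-x_t|\le\delta^{1.06}\quad\Longrightarrow\quad\|I-\nu_t\nabla^2L(x_t)\|\le1+\delta^{1.03}.
$$
In words, the trajectory does not linger at unstable points. Section 4.2 derives this property from the random perturbation.

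**Theorem 3.3 (Return to stable minimizers).** *There are constants $c_*,A_*,\iota>0$, with $2A_*\iota\le c_*$, such that the following holds for all small $\delta$. Assume that*

- *$\operatorname{dist}(x_0,\mathcal Z_0)\le\delta$, and either $y=0$ or $|y|\ge\sqrt\delta$;*
- *$\nu_0=1$ and $0\le\nu_{t+1}-\nu_t\le\iota\delta^3$;*
- *$|e_t|\le\iota\delta^3$ whenever $S(x_t)\le3$, and $(\mathrm P_\delta)$ holds,*

*up to time $A_*\delta^{-2}$. Then there is $t_*\in[c_*\delta^{-2},A_*\delta^{-2}]$ such that*
$$
\operatorname{dist}(x_{t_*},\mathcal Z_{c_*\delta})\le\delta/2,\qquad|x_t-x_0|\le A_*\delta\quad(t\le t_*).
$$
*If the recursion is stopped earlier, either such a time occurs before the stop, or the second bound holds until the stop.*

*Proof.* Constants are chosen in the order $C_0,c_0,c_1,C_1,A,Q,\iota$, and $\delta$ is then taken small. We work at times $t\le2A\delta^{-2}$. The constants in $O(\cdot)$ may depend on $A$ and $Q$, but not on $\iota$.

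Lemma 3.2, applied to a nearest point of $\mathcal Z_0$, gives $x^*\in\mathcal Z_{2\delta}$ with $|x_0-x^*|\le C\delta$. Define $g_t,m_t,z_t,q_t,B_t,\mathcal E_t$ by Lemma 3.1 at $x_t$, with $U=\nu_tL$, and put $\rho_t=|R(m_t)|$. For small $\iota$, we have $\nu_t\le1+\delta/2$, so $B_t\succeq\delta I$. The energy $\mathcal E_t$ is comparable to $|x_t-x^*|^2$, and $\mathcal E_0\le C_0\delta^2$.

As long as $\mathcal E_t\le Q\delta^2$,
$$
m_{t+1}=m_t-z_t+O(\iota\delta^3),\qquad g_{t+1}=2z_t-g_t+O(\iota\delta^3). \tag{3.4}
$$
Since $R(x^*)=0$, we have $DR(m_t)(m_t-x^*)=R(m_t)$ up to an error at most $C\mathcal E_t$. The last term of (3.2) is $O(\delta q_t^2)$. The perturbation and the variation of $\nu_t$ change the energy by $O(\iota\delta^4)$. For small $\iota$ and $\delta$, it follows that
$$
\mathcal E_{t+1}\le\mathcal E_t-2\rho_t^2-\tfrac1{20}q_t^2+C\rho_t\mathcal E_t+\frac{\delta^4}{2A}, \tag{3.5}
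$$
where $C$ is independent of $A$ and $Q$.

*Step 1: a first interval.* Use $C\rho_t\mathcal E_t\le\rho_t^2+C^2\mathcal E_t^2/4$ in (3.5). If $\tau=\lceil c_0\delta^{-2}\rceil$ with $c_0$ small, induction gives
$$
\mathcal E_t+\sum_{t'<t}\rho_{t'}^2\le(C_0+2)\delta^2\qquad(t\le4\tau). \tag{3.6}
$$
We can therefore choose $t_1\in[\tau,2\tau)$ with $\rho_{t_1}\le C\delta^2$.

*Step 2: the midpoint moves slowly.* Suppose $\mathcal E_t\le Q\delta^2$ for $t<t_2$, where $t_2\le2A\delta^{-2}$. Sums run over $t_1\le t<t_2$. Summing (3.5) as in Step 1, and using $B_t\succeq\delta I$ and (3.1), we get
$$
\sum(\rho_t^2+q_t^2+|z_t|^2)=O(\delta^2),\qquad\sum|g_t|^2=O(\delta),\qquad\delta\sum|g_t||z_t|=O(\delta^{5/2}). \tag{3.7}
$$
The second identity of (3.1) and (3.4) give
$$
\nu_t^{-1}z_t^{\mathsf T}B_tz_t\le\rho_t^2-\rho_{t+1}^2+O\big(\delta|g_t||z_t|+\delta^3(\rho_t+|z_t|)+\delta^6\big).
$$
Thus $\sum z_t^{\mathsf T}B_tz_t=O(\delta^{5/2})$. The first identity of (3.1) and the Cauchy–Schwarz inequality now yield
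$$
\sum|z_t|^2\le\tfrac12\Big(\sum z_t^{\mathsf T}B_tz_t\Big)^{1/2}\Big(\sum q_t^2\Big)^{1/2}+O(\delta^{5/2})=O(\delta^{9/4}). \tag{3.8}
$$

*Step 3: the residual is often small.* Choose $c_1$ so that, for $s=c_1\delta$, the distance in Lemma 3.2 is at most $\delta/4$. Write $m_t=(\bar\alpha_t,\bar w_t)$. We construct an interval $I$ of at least $\tau$ times, starting at $t_1$, with two properties:

- $\mathcal E_t\le Q\delta^2$ until $W+1$ steps after the end of $I$;
- for at least half of the $t\in I$, $\rho_t=O(\delta^2)$ and $m_t$ satisfies (3.3) with $s=c_1\delta$.

Suppose first that $|\bar\alpha_{t_1}|\ge C_1\delta$, with $C_1$ large. This always holds when $y\neq0$, because $|y|\le\sqrt2\,|\alpha^*|$. Take $I=[t_1,t_1+\tau)$. By (3.6), $|\bar\alpha_t|\ge C_1\delta/2$ on $I$, and $\rho_t\le C\delta^2$ at half of these times. For large $C_1$, this gives the first alternative of (3.3).

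Suppose next that $y=0$ and $|\bar\alpha_{t_1}|<C_1\delta$. This is the singular case, in which $DR$ may lose rank. We prove $\mathcal E_t\le Q\delta^2$ up to time $2A\delta^{-2}$ by induction. Assume it for $t<t_2$. At those times $|\bar\alpha_t|+|g_t|=O(\delta)$. The $w$-component of $g_t$ is at most $C|\alpha_t||R(x_t)|=O(\delta(\rho_t+|g_t|))$. Since $\nabla_\alpha L=\varphi\varphi^{\mathsf T}\alpha$ is linear in $\alpha$, the $\alpha$-component of $z_t$ equals
$$
\nu_t\,\varphi(\bar w_t)\varphi(\bar w_t)^{\mathsf T}\bar\alpha_t+O\big(\delta^2(\rho_t+|g_t|)\big).
$$
Consequently, by (3.4),
$$
|\bar\alpha_{t+1}|^2\le|\bar\alpha_t|^2-2\rho_t^2+|z_t|^2+O\big(\delta^3(\rho_t+|g_t|)+\iota\delta^4\big).
$$
Summing over $t_1\le t<t_2$ and using (3.7) and (3.8), we obtain
$$
2\sum\rho_t^2\le C_1^2\delta^2+O(\delta^{9/4}+\iota\delta^2)\le2C_1^2\delta^2 .
$$
This bound is independent of $A$ and $Q$. It gives $\sum\rho_t\le C_1\sqrt{2A}$, so (3.5) and Gronwall's lemma imply
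$$
\mathcal E_{t_2}\le(C_0+3)\,e^{CC_1\sqrt{2A}}\,\delta^2=:Q\delta^2 .
$$
This closes the induction. Take $I=[t_1,t_1+A\delta^{-2})$. At half of its times, $\rho_t^2\le2C_1^2\delta^4/A$. For large $A$, this gives the second alternative of (3.3).

*Step 4: a stable time.* By (3.7) and (3.8), the mean over $t\in I$ of
$$
|g_t|+\sum_{t'=t}^{t+W}|z_{t'}|
$$
is $O(\delta^{3/2}+W\delta^{17/8})=O(\delta^{1.075})$. By Markov's inequality, this quantity is at most $\delta^{1.07}$ at one of the times $t_*$ selected in Step 3. By (3.4), the premise of $(\mathrm P_\delta)$ holds at $t_*$. Hence
$$
S(m_{t_*})\le2+\delta^{1.03}+C(|g_{t_*}|+\rho_{t_*})\le2+c_1\delta .
$$
Lemma 3.2 places $m_{t_*}$ within $\delta/4$ of $\mathcal Z_{c_1\delta}$, and so $x_{t_*}$ within $\delta/2$.

Take $c_*=\min(c_0,c_1)$, take $A_*$ large in terms of $A$ and $Q$, and decrease $\iota$ if necessary. The energy bounds at a given time use only earlier steps, which proves the last assertion. ∎

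## 4. The cost: a linear Péclet law

### 4.1. The training theorem

We now turn to (Q2).

**Theorem 4.1 (Training beyond the kernel regime).** *Fix data satisfying Assumption 2.2 and a number $\Lambda\ge1$. There are constants $h_0,\Theta,\mathcal R_*,C$ such that the following holds for each $K\ge5$ and all sufficiently large $b$. Let $\gamma,\omega$ satisfy (2.3), and let Assumption 2.1 hold with $\mathcal R=\mathcal R_*$. With probability at least $1-1/b$, for all $\gamma^{-31}\le t\le T/\eta$,*
$$
|r_C(\theta_t)|+\|u_1(\theta_t)\|_{L^2}+|\zeta_t-\bar\zeta(\eta t)|+\big|r_D(\theta_t)-\varrho(\bar\zeta(\eta t))\big|\le\gamma, \tag{4.1}
$$
*and $\lambda_{\max}(G(\theta_t))\le3/\eta$. If $D\varrho$ has full row rank on $\bar\zeta([0,T])$, then at the same times*
$$
\lambda_{\min}(G(\theta_t))\ge\frac1C,\qquad\kappa(G(\theta_t))\le\frac{3C\,b}{\gamma^2\omega}.
$$

Taking $\gamma=(\log b)^{-400}$ gives the iteration count.

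**Corollary 4.2 (Training cost).** *Under the same assumptions, suppose that $|\varrho(\bar\zeta(T))|<\mathrm{tol}$ and $1\le\omega\le b(\log b)^{-40000}$. For large $b$, with probability at least $1-1/b$, the full unweighted residual is below $\mathrm{tol}$ after*
$$
\big\lfloor T\,(b/\omega)(\log b)^{800}\big\rfloor
$$
*iterations. This is nearly linear in $b$ for $\omega=1$, and polylogarithmic for the largest admissible $\omega$.*

**Remark.** The smallness of $u_1$ agrees with the differential equation. By coercivity, the exact solutions are bounded in $H_0^1$ as $b\to\infty$. The first equation forces $\beta\cdot\nabla u_1=0$, hence $u_1=0$, for every weak limit. The other components of the limit solve the reduced system whose residual is $\varrho$.

### 4.2. The role of the perturbation

For integers $0\le t\le b^2$ and $(\log b)^2\le W\le b$, define the convex set
$$
\mathcal B_{t,W}=\Big\{\theta:\ \max\Big(\frac{b\sqrt{\eta_t}}{\omega}|\theta_C-\theta_{C,t}|,\ |\zeta-\zeta_t|\Big)\le\frac1{W\log b}\Big\}
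$$
and the matrix $\mathsf S_t=I-\eta_t\nabla^2\mathcal J(\theta_t)$. Call $(t,W)$ *trapped* if

1. $\|\mathsf S_t\|\ge1+(\log b)^2/W$;
2. $\|I-\eta_{t'}\nabla^2\mathcal J-\mathsf S_t\|\le1/(4W)$ on $\mathcal B_{t,W}$ for $t\le t'\le t+W$;
3. $\theta_{t+1},\dots,\theta_{t+W+1}\in\mathcal B_{t,W}$.

**Lemma 4.3 (No trapping).** *For large $b$, with probability at least $1-1/b$, no pair is trapped and $|\xi_t|\le b^{-3}$ for all $t\le b^2$.*

*Proof.* The bound on $\xi_t$ follows from the Gaussian tail, $\dim\theta\le b^3$ and $K\ge5$.

Conditions 1 and 2 are determined by $\theta_t$. Assume they hold, and let $v$ be a unit eigenvector of $\mathsf S_t$ whose eigenvalue has maximal modulus. Condition on $\theta_t$, on the later perturbations and on the part of $\xi_t$ orthogonal to $v$.

Suppose two values of $\xi_t\cdot v$, at distance $s$, both satisfy condition 3. The difference of the two trajectories starts at $\pm sv$. It is then multiplied by $W$ matrices, each within $1/(4W)$ of $\mathsf S_t$. Expanding the product shows that its final norm is at least
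$$
(2-e^{1/4})\,\|\mathsf S_t\|^Ws\ge\tfrac12\,2^{(\log b)^2}s .
$$
The diameter of $\mathcal B_{t,W}$ is at most $Cb$, so $s\le Cb\,2^{-(\log b)^2}$. The density of $\xi_t\cdot v$ is at most $b^K$. A union bound over the at most $2b^3$ pairs concludes the proof. ∎

From now on we work on this event. Call an amplitude $\delta$ *admissible* if
$$
(\mu\sqrt\eta)^{1/3}\le\delta\le(\log b)^{-120}.
$$
Since $\mu\sqrt\eta\ge(\omega/b)^{0.53}$, an admissible amplitude satisfies $\omega/b\le\delta^5$.

Consider a stretch of the trajectory near which Lemma 2.3 applies. We claim that $(\mathrm P_\delta)$ holds there provided
$$
\delta\text{ is admissible},\qquad|\hat\mu F(\zeta_t)-y|\le\delta^2,\qquad1\le\nu_t\le2,\qquad|\nu_{t+1}-\nu_t|\le\delta^3. \tag{4.2}
$$
Indeed, $\delta^{0.01}\log b\to0$. The premise of $(\mathrm P_\delta)$ and (2.9) therefore imply condition 3. By (2.8), the left side of condition 2 is $O\big(1/(W\log b)+\delta^2+W\delta^3\big)$, so condition 2 holds too. Condition 1 must then fail, and (2.8) gives
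$$
\|I-\nu_t\nabla^2L(x_t)\|\le1+(\log b)^2/W+C\delta^2\le1+\delta^{1.03}.
$$

### 4.3. Proof of Theorem 4.1

Stop the iteration at time $\lfloor T/\eta\rfloor\le b^2$, or earlier if $\zeta_t\notin\mathcal N$ or $|\vartheta_t-\vartheta^0|>\mathcal R_*-h_0^{-1/2}$. We will bound $|\vartheta_t-\vartheta^0|$ by a constant independent of $\mathcal R_*$, and show that $\zeta_t$ stays close to the reduced flow. Once $\mathcal R_*$ is chosen large enough, no early stop occurs.

*Step 1: initial descent.* Set $\delta=(2\gamma/\iota)^{1/3}$, which is admissible. Normalize with $\hat\eta=\eta_0$ and $y=0$. Then $|R(x_0)|\le C_2h_0$, with $C_2$ independent of $h_0$. On the ball of radius $4\sqrt{\Lambda C_2}+1$ around $(a^0,\vartheta^0)$, we have $S+\|\nabla^2L\|\le Ch_0$ and $|\nabla L|\le Ch_0^{3/2}$, again with $C$ independent of $h_0$. Fix $h_0$ so that $Ch_0\le\frac12$.

By (2.6), $|\nabla L|^2\ge2|R|^3/\Lambda$. By (2.9), $|e_t|\le C\mu=O(\delta^6)$. Let $c_2$ be a small constant. While $|R(x_t)|>(c_2\delta)^2$ and $\nu_t\le1.1$, we thus have $|e_t|\le|\nabla L(x_t)|/10$, and
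$$
L(x_{t+1})\le L(x_t)-\tfrac12|\nabla L(x_t)|^2 .
$$
Writing $R_t=R(x_t)$, we deduce
$$
|R_t|-|R_{t+1}|\ge\frac{|\nabla L(x_t)|^2}{2|R_t|}\ge\frac{|R_t|^2}{\Lambda},\qquad|x_{t+1}-x_t|\le4\sqrt\Lambda\,\big(|R_t|^{1/2}-|R_{t+1}|^{1/2}\big).
$$
The second inequality keeps the iterates in the ball. The first gives $|R_t|\le(c_2\delta)^2$ after $O(\delta^{-2})$ steps, during which $\nu_t=1+O(\delta)$. Renormalize with the current step. For small $c_2$, Lemma 3.2 gives $\operatorname{dist}(x_t,\mathcal Z_0)\le\delta$.

*Step 2: warm-up.* Apply Theorem 3.3 repeatedly with the same $\delta$ and with $y=0$. We call each application a round, and normalize it with the step in force at its start. Within a round,
$$
\nu_{t+1}-\nu_t\le2\gamma=\iota\delta^3,\qquad|e_t|+|\hat\mu F|\le C\mu\le\iota\delta^3 .
$$
The hypotheses of the theorem and (4.2) therefore hold.

At the end of a round, renormalization multiplies distances by $\sqrt\nu$ and $S$ by $\nu\le1+A_*\iota\delta$, and it preserves the zeros of $R$. Since $\nu(2-c_*\delta)\le2$, the next round also starts within $\delta$ of $\mathcal Z_0$.

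A round moves $\vartheta$ by at most $A_*\delta/\sqrt h$. A complete round multiplies $h$ by at least $1+\gamma c_*\delta^{-2}=1+c_*\iota\delta/2$. Summing a geometric series bounds the total displacement of $\vartheta$ by a constant. The last round, possibly incomplete, ends at $t_w$ within $C\delta$ of $\mathcal Z_0$.

*Step 3: fitting the source.* So far the source has been treated as a perturbation. Now normalize with $\hat\eta=\eta$ and $y=\mu F(\zeta_{t_w})$, so that $c\mu\le|y|\le C\mu$. At time $t_w$, we have $S\le3/\Theta$ and $|R|=o(1)$.

Let $n_*=\lceil\mu^{-15}\rceil$ and consider the next $2n_*$ steps. Here $\nu_t=1$ and $h\ge\mu^{-49}$. While $S\le\frac12$, (2.9) gives
$$
|e_t|+|\mu F(\zeta_t)-y|+h^{-1/2}=O(\mu^{24}).
$$
Define, with the Frobenius inner product,
$$
V(x)=|\alpha|^2+\varphi\cdot(D\varphi D\varphi^{\mathsf T})^{-1}\varphi .
$$
This quantity is comparable to $S$, with constants independent of $\Theta$.

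Suppose $S(x)\le\frac12$ and $|R(x)|=o(1)$. The exact step $x^+=x-\nabla L(x)$ lowers $L$ by at least $\frac12|\nabla L|^2$, so
$$
|\nabla L(x)|^2\le2|R(x)|\,\big(|R(x)|-|R(x^+)|\big).
$$
Using $\|D^2\varphi\|\le Ch^{-1/2}$ and then (2.6), we obtain
$$
V(x^+)-V(x)=-4\,\alpha\cdot\varphi R+|\nabla L|^2+O(h^{-1/2})\le(4\Lambda+2)\big(|R(x)|-|R(x^+)|\big)+O(h^{-1/2}).
$$
Both $|R|$ and $V+(4\Lambda+2)|R|$ thus increase by at most $O(\mu^{24})$ per actual step. Fix $\Theta$ large. By induction, $S\le\frac12$ and $|R|=o(1)$ throughout the $2n_*$ steps. Moreover $\sum|\nabla L(x_t)|^2\le1$, and $\vartheta$ moves by $O(n_*h^{-1/2})=o(1)$.

The amplitude $\delta_0=\mu^3$ satisfies (4.2). Let $W=\lceil\delta_0^{-1.05}\rceil$. By Markov's inequality, one of the first $n_*$ times, say $t_0$, satisfies
$$
|\nabla L(x_{t_0})|\le C\mu^{7.5},\qquad\sum_{t=t_0}^{t_0+W}|\nabla L(x_t)|\le CW\mu^{7.5}=o(\delta_0^{1.06}).
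$$
Property $(\mathrm P_{\delta_0})$ then gives $\nabla^2L(x_{t_0})\succeq-\mu^3I$.

We claim that $|R|<|y|/2$ at this point. Otherwise (2.6) gives $|\alpha|/|R|\le\Lambda|\nabla L|/|R|^2=o(1)$. Take a unit vector $\dot\alpha\in\mathbb R^M$, and choose $\dot w$ with
$$
Z:=D\varphi\,\dot w=-\dot\alpha R^{\mathsf T}/|R|^2,\qquad|\dot w|\le\Lambda/|R| .
$$
The Hessian form of $L$ at $(\dot\alpha,\dot w)$ equals
$$
|\varphi^{\mathsf T}\dot\alpha+Z^{\mathsf T}\alpha|^2+2\dot\alpha^{\mathsf T}ZR+\alpha^{\mathsf T}D^2\varphi[\dot w,\dot w]R\le\tfrac12-2+o(1).
$$
The Hessian therefore has an eigenvalue at most $-c|R|^2\le-c'\mu^2$, which is a contradiction.

It follows that $|\alpha|\ge|\varphi^{\mathsf T}\alpha|\ge|y|/2$. By (2.6), $|R|/|\alpha|\le\Lambda|\nabla L|/|\alpha|^2\le C\mu^{5.5}$. Lemma 3.2 gives $\operatorname{dist}(x_{t_0},\mathcal Z_0)\le\delta_0/2$. Finally $t_0\le\gamma^{-31}$, so (2.9) gives $|\zeta_t-\zeta^0|\le C\gamma^{69}$ for $t\le t_0$.

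*Step 4: training at the large step.* The diffusive residual keeps pushing on $\theta_C$ and may raise the curvature again. We therefore apply Theorem 3.3 in further rounds, starting at times $t_0<t_1<\cdots$. In round $k$, set $y=\mu F(\zeta_{t_k})$ and
$$
\ell_k=2+\max_{t\le t_k}|\vartheta_t-\vartheta^0|,\qquad\delta_k=\max\Big\{\tfrac34\delta_{k-1},\ \big(C_3\ell_k\mu\sqrt\eta/\iota\big)^{1/3}\Big\}\quad(k\ge1),
$$
where $C_3$ is a large constant. These amplitudes are admissible and at most $\mu^3$, so $|y|\ge\sqrt{\delta_k}$.

During round $k$, (2.9) gives
$$
|\mu F(\zeta_t)-y|\le C\mu\,\delta_k^{-2}\,\omega/b=o(\delta_k^3).
$$
For large $C_3$, it follows that $|e_t|\le\iota\delta_k^3$, and (4.2) holds.

When $y$ is updated, an old point of $\mathcal Z_0$ acquires a residual of at most $\delta_k^3\le\delta_k^2|\alpha|$. By Lemma 3.2, it lies within $C\delta_k^2$ of the new set $\mathcal Z_0$. The next round thus starts within $\frac34\delta_k\le\delta_{k+1}$ of $\mathcal Z_0$. The same argument covers the update of $y$ at $t_0$.

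The second entry in the definition of $\delta_k$ is nondecreasing. Before it takes over, the amplitudes decay geometrically and $\vartheta$ moves by $o(1)$ in total. Afterwards, since $\mu\sqrt\eta/\sqrt h=\eta/\omega\le\eta$, each complete round satisfies
$$
\ell_{k+1}-\ell_k\le\frac{A_*\delta_k}{\sqrt h}\le C\ell_k\,\eta\,\delta_k^{-2}\le C'\ell_k\,\eta\,(t_{k+1}-t_k).
$$
Gronwall's lemma gives $\ell_k\le Ce^{C'T}$, with constants independent of $\mathcal R_*$. A last incomplete round adds $o(1)$. This fixes $\mathcal R_*$.

*Step 5: conclusion.* For $t\ge t_0$, the iterate is within $C\mu^3$ of $\mathcal Z_0$. Hence $|r_C|\le C\mu^2$, $S\le2+o(1)$ and $|\alpha|\ge c\mu$. By (2.10), $|r_D-\varrho|+\|u_1\|_{L^2}\le\mu^2$. The update of $\zeta$ becomes
$$
\zeta_{t+1}=\zeta_t-\eta\big(D\varrho(\zeta_t)^{\mathsf T}\varrho(\zeta_t)+O(\mu^2)\big).
$$
This is a perturbed Euler scheme for (2.2), and its error at $t_0$ is $O(\gamma^{69})$. Gronwall's lemma gives $|\zeta_t-\bar\zeta(\eta t)|\le C\mu^2$. This excludes an early stop and proves (4.1).

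Next, $\sqrt\eta\,J=\operatorname{diag}(DR,0)+O(\sqrt\eta)$, so $\eta\lambda_{\max}(G)\le2+o(1)$.

For the smallest eigenvalue, consider the columns of $J$ associated with $\omega\vartheta$. By (2.5), their convective rows have smallest singular value at least $|\alpha|/(\Lambda\sqrt\eta)\to\infty$, while their diffusive rows are bounded. A unit vector $v=(v_C,v_D)$ with $|J^{\mathsf T}v|\le1$ therefore has $|v_C|=o(1)$. Under the rank hypothesis, the columns associated with $\zeta$ then give
$$
|J^{\mathsf T}v|\ge|D\varrho^{\mathsf T}v_D|-o(1)\ge c .\qquad∎
$$

## 5. The limits: conditioning and architecture

### 5.1. Lower bounds

It remains to address (Q3). The first statement below recovers the quadratic law of [1] for the very network used in Theorem 4.1. The second shows that the conditioning reached by warm-up is optimal up to logarithms.

**Proposition 5.1 (Limits of the gain).** *Let Assumptions 2.1 and 2.2 hold with $\mathcal R=\mathcal R_*$, and let $b$ be large.*

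1. *If $|a^0|\ge c$, then $\lambda_{\max}(G(\theta_0))\ge c'b^2$, and $G(\theta_0)$ has $(n-1)N$ eigenvalues at most $C$, for every $\omega$. With the kernel frozen and steps at most $2/\lambda_{\max}$, halving the corresponding residual components takes at least $c''b^2$ iterations.*
2. *At every parameter with $|\vartheta-\vartheta^0|\le\mathcal R_*$, $\zeta\in\mathcal N$ and $|r_C|\le|F(\zeta)|/2$, one has $\kappa(G)\ge cb/\omega$.*
3. *Suppose that a term $a_0\chi$, with $a_0$ trained, is added to $u_1$, and that $\langle\chi,\beta\cdot\nabla v_k\rangle\ne0$ for some $k$. Then $\lambda_{\max}(G)\ge cb^2$ at every parameter.*

*Proof.* Differentiating (2.1) gives
$$
G_{CC}\succeq b^2\big(\Phi^{\mathsf T}\Phi+\Lambda^{-2}|a|^2I\big),\qquad\|G_{DD}\|\le C(1+|a|^2).
$$
The spectral claims in part 1 follow by interlacing. Each frozen-kernel step multiplies the slow residual components by $1-O(b^{-2})$.

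For part 2, the two bounds give $\kappa\ge cb^2$ when $|a|\ge1$. When $|a|<1$, they give $\lambda_{\min}\le C$ and
$$
\lambda_{\max}(G)\ge\frac{2b^2}{\Lambda}\|\Phi\|\,|a|\ge\frac{2b}{\Lambda\omega}|r_C+F|\ge\frac{cb}{\omega}.
$$
For part 3, the column of $J$ associated with $a_0$ has the entry $-b\langle\chi,\beta\cdot\nabla v_k\rangle+O(1)$. ∎

Part 3 explains why we exclude an output bias for the transported component.

### 5.2. Networks satisfying the assumptions

Let $\sigma\in C^4(\mathbb R)$ be non-polynomial, with bounded derivatives of orders one to four and $\inf\sigma'>0$. An example is $\sigma(t)=t+\tanh t$. For $\mathrm x\in\Omega$, set
$$
\sigma_k(\mathrm x)=\sigma\big(d^{-1/2}W^{(1)}_k\cdot \mathrm x+c^{(1)}_k\big),\qquad\pi_j=n_1^{-1/2}\sum_{k=1}^{n_1}W^{(2)}_{jk}\sigma_k+c^{(2)}_j .
$$
As in [1], all weights and biases are initialized as independent standard normal variables.

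**Proposition 5.2 (Admissible networks).** *Let $0<p<1$.*

1. *Fix $M\ge1$. Take $\psi_j=M^{-1/2}\sigma(\pi_j)$ and $a^0$ standard normal, and let $\vartheta$ contain all hidden weights and biases. There is $\Lambda$ such that, for every $\mathcal R$ and every sufficiently large $n_1$, with probability at least $p$, Assumption 2.1 holds for all large $b$.*
2. *Let $\phi=(\phi_1,\dots,\phi_q)$ be fixed bounded features such that $(\langle\chi\phi_i,\beta\cdot\nabla v_k\rangle)_{i,k}$ has rank $N$. Consider the factorized output $u_1=\chi M^{-1/2}W^{(3)}W^{(2)}\phi$, with $M\le b^2$. For large $b$, with probability at least $p$, it satisfies Assumption 2.1 with $\omega=\sqrt M$, every $\mathcal R$, and $\Lambda$ independent of $M$.*
3. *Take $u_D=\chi(\pi_1,\dots,\pi_{n-1})$, with its own parameters. For large $n_1$, with probability at least $p$, $D\varrho$ has full row rank along the reduced flow and $|\varrho(\bar\zeta(s))|$ decays exponentially.*

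*Proof.* (1) The quantities $|a^0|$, $\|\pi(\vartheta^0)\|_{L^2}$ and $|\vartheta^0|^2/n_1$ are bounded in probability, uniformly in $n_1$. Uniformly in $\mathrm x$,
$$
\|D_\vartheta\pi\|^2\le C\big(1+|\vartheta|^2/n_1\big),\qquad\|D_\vartheta^i\pi\|\le Cn_1^{-1/2}\big(1+\max_{j,k}|W^{(2)}_{jk}|\big)\quad(2\le i\le4).
$$
The second bound holds because derivatives involving two distinct first-layer neurons vanish. Its right side tends to zero in probability on every ball of fixed radius. The chain rule gives the required bounds on $\psi$, with a constant independent of $\mathcal R$.

Let $\mathcal K_{n_1}=n_1^{-1}\sum_k\sigma_k\otimes\sigma_k$, acting on $L^2(\Omega)$. Keeping only the derivatives in $W^{(2)}$, we have, for $Y\in\mathbb R^{M\times N}$,
$$
|D\Phi^{\mathsf T}Y|^2\ge\frac1M\sum_j\langle\eta^{(j)},\mathcal K_{n_1}\eta^{(j)}\rangle-\frac Cb|Y|^2,\qquad \eta^{(j)}=\chi\,\sigma'(\pi_j)\sum_kY_{jk}\,\beta\cdot\nabla v_k .
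$$
By the law of large numbers and the Lipschitz continuity of $\sigma$, the operator $\mathcal K_{n_1}$ converges in probability to $\mathcal K=\mathbb E[\sigma_1\otimes\sigma_1]$. The convergence is in operator norm and is uniform on the ball.

The operator $\mathcal K$ is compact. It is also injective, because the ridge functions of a continuous non-polynomial activation span a dense subspace of $C(\overline\Omega)$ [23]. Consider the set
$$
\Big\{\chi\,m\sum_k y_k\,\beta\cdot\nabla v_k:\ |y|=1,\ \ m\in L^\infty(\Omega),\ \ \inf\sigma'\le m\le\sup\sigma'\Big\}.
$$
It is weakly compact in $L^2(\Omega)$. It does not contain zero, since $\beta\cdot\nabla$ is injective on compactly supported functions. The quadratic form of $\mathcal K$ is weakly continuous on this set, so it has a positive minimum there. That minimum does not depend on $\mathcal R$, which proves the rank bound.

(2) Take $a=(W^{(3)})^{\mathsf T}/\sqrt M$, $\vartheta=W^{(2)}/\sqrt M$ and $\psi=\vartheta\phi$. The initial norms have second moments independent of $M$. The map $\Phi$ is right multiplication of $\vartheta$ by a $q\times N$ matrix, which converges to a matrix of rank $N$ as $b\to\infty$.

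(3) By coercivity, the reduced differential operator is injective on the test space. The argument of part 1, without the factor $\sigma'(\pi_j)$, gives $D\varrho D\varrho^{\mathsf T}\succeq c^2I$ on any ball of fixed radius once $n_1$ is large, with $c$ independent of the radius. Inside that ball,
$$
\frac{d}{ds}|\varrho|\le-c\,|\dot{\bar\zeta}|\le-c^2|\varrho| .
$$
The flow therefore travels at most $|\varrho(\zeta^0)|/c$, which is bounded in probability. Choosing a larger radius proves the claim. ∎

Parts 1 and 3 with $\omega=1$ give fully trained nonlinear networks, of widths independent of Pe, to which Corollary 4.2 applies for every source satisfying Assumption 2.2. Part 2 shows that width alone can supply the scale $\omega$. The cost is then $\mathrm{Pe}/\sqrt M$ up to logarithms, as long as $\sqrt M$ is in the range of Corollary 4.2.

## 6. Conclusion

We examined the question left open in [1] for systems with one transported component, represented by a separate subnetwork satisfying Assumption 2.1, and a fixed non-degenerate source.

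*Mechanism (Q1).* In a suitable energy, the unstable Hessian at the iterate is replaced by the Hessian at a nearby stable minimizer. The linearity of the output layer extends this control to the singular set. The step can then grow by a power of Pe in polylogarithmically many iterations.

*Cost (Q2).* Slightly perturbed gradient descent with warm-up follows the decoupled diffusive flow at a step of order $\omega/\mathrm{Pe}$, up to logarithms. When that flow converges, the cost is nearly linear in Pe for a standard network and polylogarithmic at a suitable scale. All these scales share the same initial Gram matrix, whose condition number is at least of order $\mathrm{Pe}^2$. A threshold computed from that matrix therefore does not by itself determine the cost of training.

*Limits (Q3).* The resulting condition number is optimal up to logarithms among approximate solutions in the region considered, and a trained output bias in general prevents the gain. Shared trunks, several transported components, saturating activations and unperturbed descent remain open.
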